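# On the Completeness of Fixed-Degree Path-Complete Barrier Functions for Stable Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-complete barrier function certifies the safety of a switched system by means of a graph and a template of functions. We ask whether the template can be fixed in advance, so that only the graph depends on the system. For stable switched linear systems, the answer depends on what the graph knows about the switching sequence. Suppose that such a system in $\mathbb R^n$ is safe with relative clearance $\varepsilon\le 1/2$. We prove that it has a polynomial certificate of degree $O(\frac n\varepsilon\log\frac1\varepsilon)$ on every De Bruijn graph with sufficiently long memory *and* preview. The degree does not depend on the number of modes, the decay rate, or the shapes of the initial and unsafe sets. For small $\varepsilon$, it is optimal over all graphs up to the logarithm.

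In contrast with stability analysis, one-sided graphs do not suffice. In dimension three, no finite-dimensional space of analytic functions certifies all such systems on complete or co-complete graphs, however large the graphs and the clearance are. For $n\ge3$ and $\varepsilon\le1/12$, we determine the worst-case degree on a De Bruijn graph within a factor $O(\log\frac1\varepsilon)$, provided that its longer horizon is long enough. The degree is governed by the shorter horizon.

## 1. Introduction

A switched system is safe if no switching sequence drives it from a given initial set into a given unsafe set. Barrier functions [3] prove safety without computing trajectories: they separate the two sets and do not increase along the dynamics. In practice they are sought in a finite-dimensional template, such as the polynomials of a given degree.

Anand, Jungers, Zamani and Allgöwer [1, 2] added a second design choice. Their *path-complete barrier functions* (PCBFs) attach one function to each node of a labeled graph and one inequality to each edge. The hope is that a richer graph can make up for a simple template. This paper determines how far that hope is justified for stable switched linear systems.

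**Related Literature.** It is shown in [1] that a graph gives valid safety conditions exactly when it is path-complete, and that simulation characterizes when one graph is at least as good as another for all templates. These results do not say which safe systems can be certified. The relation between the graph and the quality of the certified invariant set is raised there as an open question.

For stability, the corresponding question is settled. Every stable switched linear system has a quadratic path-complete Lyapunov function on a De Bruijn graph of large order, which remembers past modes. It also has one on the dual graph, which previews future modes [4, 5]. Dual De Bruijn graphs also give convergent bounds on quadratic costs [8]. Memory and preview are combined in [6, 7], and [7] demonstrates the numerical benefit of doing so. For completeness of stability analysis, however, either one is enough.

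Converse theorems for a single barrier function, such as [9, 10], construct a function adapted to the system and do not bound a polynomial degree independently of it. For common Lyapunov functions, no such bound exists [11, 12].

**Contributions.** We use the definition of a PCBF from [1] and consider stable switched linear systems on $\mathbb R^n$ under arbitrary switching. Let $\varepsilon\le1/2$ be a lower bound on the distance from the reachable set to the unsafe set, relative to the radius of the reachable set. Let $\tau$ be a time after which all products of the system matrices have norm at most $1/2$. Let $\mathcal D_{k,l}$ be the De Bruijn graph with memory $k$ and preview $l$, and put $\mu=\min(k,l)+1$.

First, we prove a converse theorem (Theorem 4.1). If $\max(k,l)$ exceeds an explicit threshold, there is a PCBF on $\mathcal D_{k,l}$ of degree
$$O\Big(\frac1\varepsilon\Big[n\log\frac1\varepsilon+\log\Big(1+\frac\tau\mu\Big)\Big]\Big).$$
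When both horizons are long, the degree depends on $n$ and $\varepsilon$ only. The certified invariant set approximates the reachable set with relative error $\varepsilon$.

Second, we show that the last term cannot be removed. For $n\ge3$ and $\varepsilon\le1/12$, the worst-case degree on $\mathcal D_{k,l}$ is
$$\Omega\Big(\frac1\varepsilon\Big[n+\log\Big(1+\frac\tau\mu\Big)\Big]\Big)$$
(Theorem 5.2 and Corollary 5.3). Hence, for $n\ge3$, a hierarchy of De Bruijn graphs is complete with a system-independent degree if and only if $\min(k,l)$ is unbounded along it. In dimension three, the failure extends to all complete and co-complete graphs and to every finite-dimensional analytic template (Theorem 5.1). Thus the two hierarchies that solve the stability problem with quadratic functions do not solve the safety problem with any fixed degree.

Third, we show that two-sided De Bruijn graphs of large order reproduce, with no increase of an even degree bound, every strict polynomial certificate on any path-complete graph (Proposition 6.1).

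Several tools have antecedents. Lifting to monomials to offset a dimension-dependent loss follows Parrilo and Jadbabaie [13]. Our auxiliary Lemma 4.2 is a time-varying form of a bound for a single matrix, whose sharp Euclidean version is due to Li and Zhou [14]. Its proof has the same ingredients as theirs: semidefinite duality, a contractive realization, and a summation device of Boyd and Doyle [16]. An example of Feron (see [15]) shows that a loss linear in the dimension is unavoidable there. Passing to a marginally stable limit in lower bounds is the approach of [11]. Lower bounds for online ellipsoidal rounding [17] exhibit a related cost of not knowing the future.

**Outline.** Section 2 states the problem and Section 3 recalls the path-complete framework. Section 4 proves the converse theorem and Section 5 the lower bounds. Section 6 compares two-sided De Bruijn graphs with arbitrary graphs. Section 7 works out an example, and Section 8 lists open questions.

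## 2. Notations and Problem Statement

### 2.1 Notations

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, the maximum norm by $\|\cdot\|_\infty$, and the closed Euclidean unit ball by $\mathbb B$. We identify a quadratic form with its symmetric matrix, and $\preceq$ is the semidefinite order. Logarithms are in base two.

The alphabet is $\Sigma=\{1,\dots,m\}$. For a word $w=w_0\dots w_{t-1}$ of length $|w|=t$ and matrices $A_\sigma$, we put $A_w=A_{w_{t-1}}\cdots A_{w_0}$. The empty word gives the identity.

We use the classical inequalities of A. A. and V. A. Markov [20]. If $p(t)=\sum_j a_jt^j$ has degree at most $d$ and $|p|\le1$ on $[-1,1]$, then
$$|p'|\le d^2\ \text{ on }[-1,1],\qquad |a_j|\le d^j/j!. \tag{2.1}$$

### 2.2 Problem Definition

We consider switched linear systems
$$S:\quad x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad\sigma(t)\in\Sigma,$$
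with a nonempty initial set $X_0$ and a nonempty unsafe set $X_u$. The reachable set is $\mathcal R=\bigcup_wA_wX_0$, and the system is safe if $\mathcal R\cap X_u=\emptyset$.

**Definition 2.1 (Settling Time).** The system $S$ is *stable* if there is an integer $\tau\ge1$ such that $\|A_w\|\le1/2$ whenever $|w|\ge\tau$. Any such $\tau$ is a *settling time*.

Stability is equivalent to the joint spectral radius being less than one. Cutting a word into $j\ge 1$ pieces gives
$$\|A_w\|\le2^{-j}\quad\text{whenever }|w|\ge j\tau. \tag{2.2}$$

**Definition 2.2 (Clearance).** An *instance* is a triple $(S,X_0,X_u)$ with $S$ stable. It has *clearance* $\varepsilon>0$ if, for some $R>0$,
$$\mathcal R\subseteq R\,\mathbb B\quad\text{and}\quad\operatorname{dist}(\mathcal R,X_u)\ge\varepsilon R.$$

No convexity or regularity is assumed. If $X_0$ is compact, then so is $\mathcal R\cup\{0\}$. Hence every safe instance with $X_0$ compact, $X_u$ closed and $0\notin X_u$ has positive clearance.

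**Problem 2.3 (Fixed-Template Verification).** Given $n$ and $\varepsilon$, is there one finite-dimensional template that certifies every instance of dimension $n$ and clearance $\varepsilon$? If so, which graphs can be used?

## 3. Path-Complete Framework for Safety Verification

A graph $\mathcal G=(\mathcal V,\mathcal E)$ over $\Sigma$ has a finite nonempty node set and edges $(v,\sigma,v')\in\mathcal V\times\Sigma\times\mathcal V$. It is *path-complete* if every word labels a path. It is *complete* if every node has an outgoing edge with each label, and *co-complete* if every node has an incoming edge with each label. We call complete and co-complete graphs *one-sided*. They are path-complete.

**Definition 3.1 (Path-Complete Barrier Function [1]).** A PCBF on a path-complete graph $\mathcal G$ is a family of functions $B_v:\mathbb R^n\to\mathbb R$ such that
$$B_v\le0\ \text{ on }X_0,\qquad B_v>0\ \text{ on }X_u,\qquad\text{for all }v\in\mathcal V, \tag{3.1}$$
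$$B_{v'}(A_\sigma x)\le B_v(x),\qquad\text{for all }x\in\mathbb R^n,\ (v,\sigma,v')\in\mathcal E. \tag{3.2}$$
If the $B_v$ are polynomials, the degree of the PCBF is the largest of their degrees.

A PCBF implies safety [1]. A common barrier function is a PCBF on a graph with one node.

**Definition 3.2 (De Bruijn Graphs).** For $k,l\ge0$, the graph $\mathcal D_{k,l}$ has node set $\Sigma^{k+l}$. Each word $\sigma_{-k}\dots\sigma_0\dots\sigma_l$ gives the edge
$$(\sigma_{-k}\dots\sigma_{l-1},\ \sigma_0,\ \sigma_{-k+1}\dots\sigma_l).$$
Throughout, $\mu=\min(k,l)+1$.

A node records the last $k$ modes and the next $l$ modes, as in [6, 7]. Every $\mathcal D_{k,l}$ is path-complete. The usual De Bruijn graph $\mathcal D_{k,0}$ is complete, and its dual $\mathcal D_{0,l}$ is co-complete. The preview is a feature of the certificate and places no restriction on the switching.

**Definition 3.3 (Uniform Completeness).** A family of graphs is *uniformly complete in dimension $n$* if, for every $\varepsilon>0$, there is a $D$ such that every instance of dimension $n$ and clearance $\varepsilon$ has a PCBF of degree at most $D$ on some graph of the family.

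The following standard facts are used in Sections 5 and 6.

**Lemma 3.4.**

(a) A path-complete, complete or co-complete graph has a strongly connected component with the same property.

(b) Let $S$ be stable and let $\mathcal G$ be strongly connected, with at least one edge. If continuous functions $B_v$ satisfy (3.2), then there is a number $\beta$ such that $B_v(0)=-\beta$ and $B_v\ge-\beta$ for all $v$.

*Proof.* (a) In a complete graph, take a component that no edge leaves. In a co-complete graph, take one that no edge enters. For the remaining case, suppose that each of the $p$ components rejects some word, and let $u$ be the concatenation of these words. A path labeled $u^p$ would change component at least $p$ times, which is impossible.

(b) By (3.2), $B_v(0)$ does not increase along edges, so it is constant. Every node starts an infinite path. Along that path the value $B_{v(t)}(x(t))$ does not increase, and it tends to $-\beta$ because $x(t)\to0$. ∎

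## 4. Completeness of Two-Sided Graphs

We now state the first main result.

**Theorem 4.1 (Converse Theorem).** Consider an instance of dimension $n$ with settling time $\tau$ and clearance $\varepsilon\le1/2$, and let $R$ be as in Definition 2.2. For $k,l\ge0$, put
$$\Lambda=n\log\frac1\varepsilon+\log\Big(1+\frac\tau\mu\Big).$$
If $\max(k,l)\ge200\,\tau\Lambda$, then there is a PCBF on $\mathcal D_{k,l}$ of degree at most $1000\,\Lambda/\varepsilon$ such that, for every node $v$,
$$\mathcal R\subseteq\{B_v\le0\}\subseteq\{x:\operatorname{dist}(x,\mathcal R)<\varepsilon R\}. \tag{4.1}$$
In particular, degree $2000\,\frac n\varepsilon\log\frac1\varepsilon$ suffices whenever $k,l\ge400\,\tau n\log\frac1\varepsilon$.

The constants are not optimized. The proof has three steps. We first construct quadratic forms along a single switching sequence, with a loss polynomial in the dimension. We then glue these forms into a solution on $\mathcal D_{k,l}$. Finally, we apply the result to the action of the system on polynomials of degree $d$. There the loss is polynomial in $d$, whereas the separation between reachable and unsafe states is exponential in $d$.

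### 4.1 Certificates Along One Switching Sequence

**Lemma 4.2.** Let $\|\cdot\|_Y$ be a norm on $\mathbb R^N$, and let $F_0,\dots,F_{k-1}$ be matrices of induced norm at most one, where $k\ge0$. Then there are quadratic forms $P_0,\dots,P_k$ such that, for all $y$,
$$\|y\|_Y^2\le P_t(y)\le4N^2\|y\|_Y^2\quad(0\le t\le k),\qquad P_{t+1}(F_ty)\le P_t(y)\quad(0\le t<k).$$

*Proof.* We may assume that the $F_t$ are invertible. Indeed, $(1-\delta)F_t+\delta I$ has norm at most one and is invertible for all small $\delta>0$, and the admissible forms lie in a compact set.

The norms $\|y\|_t=\|F_{t-1}\cdots F_0y\|_Y$ are nonincreasing in $t$. After the corresponding changes of variables, we need matrices $Q_0\succeq\dots\succeq Q_k\succeq0$ such that

- $x^\top Q_tx\le4N^2$ for all $x$ in the unit ball of $\|\cdot\|_t$, and
- $Q_t\succeq cc^\top$ for all $c$ in the dual unit ball.

Finitely many constraints of the first kind already bound $Q_0$. By compactness, it is therefore enough to satisfy any finite set of constraints. Denote these by $(x_i,s_i)$ and $(c_j,t_j)$, where $s_i$ and $t_j$ are the times.

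*Step 1: duality.* Minimize $\lambda$ subject to $x_i^\top Q_{s_i}x_i\le\lambda$ and $Q_{t_j}\succeq c_jc_j^\top$, where $Q_t=\sum_{u\ge t}G_u$ with $G_u\succeq0$. This semidefinite program is strictly feasible and bounded below. By strong duality, its value is $\lambda^*=\sum_jc_j^\top Y_jc_j$ for some $Y_j\succeq0$ and $\nu_i\ge0$ satisfying
$$\sum_i\nu_i=1,\qquad\sum_{t_j\le t}Y_j\preceq\sum_{s_i\le t}\nu_ix_ix_i^\top\quad\text{for all }t. \tag{4.2}$$
Put $\xi_i=\sqrt{\nu_i}\,x_i$ and $\eta_j=Y_jc_j/(c_j^\top Y_jc_j)^{1/2}$, with $\eta_j=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $\eta_j\eta_j^\top\preceq Y_j$. Moreover,
$$\lambda^*=\sum_j(c_j^\top\eta_j)^2\le\sum_j\|\eta_j\|_{t_j}^2. \tag{4.3}$$

*Step 2: a contractive realization.* Arrange all the $\xi_i$ and $\eta_j$ in one list by increasing time, with the $\xi_i$ first at equal times. Number them so that both $i$ and $j$ increase along the list. Let $Z_e$ be the sum of the terms $+\xi_i\xi_i^\top$ and $-\eta_j\eta_j^\top$ over the first $e$ items. By (4.2), $Z_e\succeq0$. Put $R_e=Z_e^{1/2}$, so that $R_0=0$.

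If $LL^\top=MM^\top$, then $L=MV$ for the contraction $V=M^+L$. Hence, according to the type of item $e$, there is a matrix $V_e$ with $\|V_e\|\le1$ and
$$R_e=[R_{e-1}\ \ \xi_i]V_e\qquad\text{or}\qquad[R_e\ \ \eta_j]=R_{e-1}V_e.$$
Given scalar inputs $u_i$, define row vectors $r_e\in\mathbb R^N$ and scalar outputs $o_j$ by $r_0=0$ and, respectively,
$$r_e=[r_{e-1}\ \ u_i]V_e\qquad\text{or}\qquad[r_e\ \ o_j]=r_{e-1}V_e.$$
Write $o=Uu$. The matrix $U$ has the following properties.

1. $\|U\|\le1$, by summing the energy inequalities of the steps.
2. $U_{ji}=0$ unless $\xi_i$ precedes $\eta_j$, that is, unless $s_i\le t_j$.
3. If $\xi_{i_0}$ precedes $\eta_{j_0}$, then the block $(U_{ji})_{j\ge j_0,\,i\le i_0}$ factors through one state $r_e$. It therefore has rank at most $N$, and nuclear norm at most $N$.

For any vector $y$, the input $u_i=y^\top\xi_i$ produces $r_e=y^\top R_e$ and $o_j=y^\top\eta_j$. Thus $\eta_j=\sum_iU_{ji}\xi_i$. Property 2 and the monotonicity of the norms give
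$$\|\eta_j\|_{t_j}\le\sum_i|U_{ji}|\sqrt{\nu_i}. \tag{4.4}$$

*Step 3: the matrix $(|U_{ji}|)$ has norm at most $2N$.* Let $\alpha$ and $\beta$ be unit vectors with positive entries. Cut $[0,1)$ into consecutive intervals $J_j$ of lengths $\alpha_j^2$, and also into consecutive intervals $I_i$ of lengths $\beta_i^2$. For $s\in[0,2]$, let $\pi_{ji}(s)$ be the length of $J_j\cap(s-I_i)$. Then
$$\sum_i\pi_{ji}(s)\le\alpha_j^2,\qquad\sum_j\pi_{ji}(s)\le\beta_i^2,\qquad\int_0^2\pi_{ji}(s)\,ds=\alpha_j^2\beta_i^2.$$
By the first two relations and Cauchy–Schwarz, the matrix with entries $\operatorname{sign}(U_{ji})\,\pi_{ji}(s)/(\alpha_j\beta_i)$ has norm at most one.

Fix $s$, and consider the pairs $(j,i)$ with $U_{ji}\pi_{ji}(s)\ne0$, if there are any. For two such pairs, $j<j'$ implies $i\ge i'$. Choose such a pair $(j_0,i_0)$ with $j_0$ minimal and then $i_0$ maximal. All the pairs lie in the block $j\ge j_0$, $i\le i_0$. Properties 2 and 3 and the duality of the nuclear and spectral norms give
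$$\sum_{j,i}|U_{ji}|\frac{\pi_{ji}(s)}{\alpha_j\beta_i}\le N.$$
Integrating over $s$ yields $\sum_{j,i}|U_{ji}|\alpha_j\beta_i\le2N$, as claimed.

Together with (4.3) and (4.4), this gives $\lambda^*\le4N^2$. ∎

### 4.2 From Sequences to Graphs

The forms in Lemma 4.2 depend on the whole sequence, both before and after time $t$. To obtain a finite graph, we average over sliding windows. Windows that have not yet begun are accounted for by a fixed function $Q$, pulled back along the previewed modes.

**Lemma 4.3 (Gluing).** Let $F_\sigma$, $\sigma\in\Sigma$, be matrices, and let $H\ge1$ and $l\ge\max(k,H)$. Suppose that functions $Q$ and $W_0^w,\dots,W_k^w$, $w\in\Sigma^k$, satisfy
$$W_{j+1}^w\circ F_{w_j}\le W_j^w\ \ (0\le j<k),\qquad W_0^w\le Q,\qquad Q\circ F_u\le W_k^w\ \ (u\in\Sigma^{H+1}).$$
For a node $v=\sigma_{-k}\dots\sigma_{l-1}$, put $w(j)=\sigma_{-j}\dots\sigma_{k-1-j}$ and $\Phi_i=F_{\sigma_{i-1}}\cdots F_{\sigma_0}$, and define
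$$W_v=\frac1{k+1}\Big(\sum_{j=0}^kW_j^{w(j)}+\sum_{i=1}^HQ\circ\Phi_i\Big). \tag{4.5}$$
Then $W_{v'}\circ F_\sigma\le W_v$ for every edge $(v,\sigma,v')$ of $\mathcal D_{k,l}$.

*Proof.* Consider the edge given by $\sigma_{-k}\dots\sigma_l$. The windows of $v'$ are $w(-1),\dots,w(k-1)$. Therefore
$$(k+1)\,W_{v'}\circ F_{\sigma_0}=W_0^{w(-1)}\circ\Phi_1+\sum_{j=0}^{k-1}W_{j+1}^{w(j)}\circ F_{\sigma_0}+\sum_{i=2}^HQ\circ\Phi_i+Q\circ\Phi_{H+1}.$$
The first term is at most $Q\circ\Phi_1$, and the last is at most $W_k^{w(k)}$. The letter in position $j$ of $w(j)$ is $\sigma_0$, so the $j$th term of the first sum is at most $W_j^{w(j)}$. The total is at most $(k+1)W_v$. ∎

**Proposition 4.4.** Let $\|\cdot\|_Y$ be a norm on $\mathbb R^N$ in which every $F_\sigma$ has norm at most one, and every $F_u$ with $|u|\ge H\ge1$ has norm at most $1/(4N^2)$. If $\max(k,l)\ge H$, there are quadratic forms $P_v$ with $P_{v'}\circ F_\sigma\le P_v$ on the edges of $\mathcal D_{k,l}$ and
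$$\|y\|_Y^2\le P_v(y)\le\Gamma\|y\|_Y^2,\qquad\Gamma=4N^2+16N^4H/\mu.$$

*Proof.* Suppose first that $k\le l$. For each $w\in\Sigma^k$, let $W_0^w,\dots,W_k^w$ be the forms given by Lemma 4.2. Let $Q$ be $4N^2$ times any one of these forms. Then $4N^2\|y\|_Y^2\le Q(y)\le16N^4\|y\|_Y^2$, so the hypotheses of Lemma 4.3 hold. The bounds follow from (4.5).

Suppose now that $k>l$. The matrices $F_\sigma^\top$ satisfy the same hypotheses in the dual norm, so the first case gives matrices $\tilde P$ for them on $\mathcal D_{l,k}$. Write $\bar v$ for the reversal of the word $v$. If $(v,\sigma,v')$ is an edge of $\mathcal D_{k,l}$, then $(\bar v',\sigma,\bar v)$ is an edge of $\mathcal D_{l,k}$. Hence
$$F_\sigma\tilde P_{\bar v}F_\sigma^\top\preceq\tilde P_{\bar v'},\qquad\text{equivalently}\qquad F_\sigma^\top\tilde P_{\bar v'}^{-1}F_\sigma\preceq\tilde P_{\bar v}^{-1}.$$
The forms $P_v=\Gamma\tilde P_{\bar v}^{-1}$ satisfy the required bounds, by duality of norms. ∎

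### 4.3 Construction of the Barrier Function

**Lemma 4.5.** Let $0\in K\subseteq\mathbb B$, let $\varepsilon\le1/2$ and $b\ge4$, and put $d=2\lceil2b/\varepsilon\rceil$. For every $z$ with $\operatorname{dist}(z,K)\ge\varepsilon$, there is a polynomial $q$ of degree at most $d$ such that
$$q(0)=0,\qquad q(z)=1,\qquad|q|\le2^{-b}\text{ on }K,\qquad|q|\le3\text{ on }\mathbb B.$$

*Proof.* If $\|z\|\ge2$, take $q(x)=(z^\top x/\|z\|^2)^d$. Otherwise, let $T_h$ be the Chebyshev polynomial of degree $h=d/2$, and put
$$p(x)=T_h\Big(\frac{9+\varepsilon^2-2\|x-z\|^2}{9-\varepsilon^2}\Big).$$
On $K$ we have $\varepsilon\le\|x-z\|\le3$, so $|p|\le1$. On $\mathbb B$ we have $\|x-z\|\le3$, so $|p|\le p(z)$. With $s=(3+\varepsilon)/(3-\varepsilon)\ge e^{2\varepsilon/3}$,
$$p(z)=\tfrac12(s^h+s^{-h})\ge\tfrac12e^{4b/3}\ge4\cdot2^b.$$
The polynomial $q=(p-p(0))/(p(z)-p(0))$ has the stated properties. ∎

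**Proof of Theorem 4.1.** Rescale so that $R=1$, and let $K$ be the closure of $\mathcal R$. Then $0\in K\subseteq\mathbb B$ and $A_\sigma K\subseteq K$. Put
$$b=\lceil99\Lambda\rceil\le100\Lambda,\qquad d=2\lceil2b/\varepsilon\rceil\le5b/\varepsilon,\qquad H=2b\tau\le\max(k,l).$$
Let $\mathcal P$ be the space of polynomials of degree at most $d$ that vanish at $0$, and let $N$ be its dimension. Note that $n\le b\le d\le N$.

We first check that
$$64N^5(1+\tau/\mu)\le2^b. \tag{4.6}$$
We have $N\le(e(1+d/n))^n\le(17b/(n\varepsilon))^n$. Using $\log x\le x/10+3$ at $x=b/n$, the logarithm of the left side of (4.6) is at most
$$6+5n\log(136/\varepsilon)+b/2+\log(1+\tau/\mu)\le47\Lambda+b/2\le b.$$

Let $Y$ be the dual space of $\mathcal P$, and let $\delta_x\in Y$ be evaluation at $x$. Define $(F_\sigma y)(q)=y(q\circ A_\sigma)$, so that $F_\sigma\delta_x=\delta_{A_\sigma x}$. Put
$$\mathcal U=\{q\in\mathcal P:\ |q|\le2^{-b}\text{ on }K,\ |q|\le3\text{ on }\mathbb B\},\qquad\|y\|_Y=\sup_{q\in\mathcal U,\ w}|y(q\circ A_w)|.$$
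This is a norm, because $\mathcal U$ is a bounded neighborhood of $0$ in $\mathcal P$ and the products $A_w$ are bounded. Each $F_\sigma$ has induced norm at most one. The invariance of $K$ and Lemma 4.5 give
$$\|\delta_x\|_Y\le2^{-b}\ \text{ for }x\in K,\qquad\|\delta_z\|_Y\ge1\ \text{ if }\operatorname{dist}(z,K)\ge\varepsilon. \tag{4.7}$$

Applying (2.1) on diameters shows that $|q(x)|\le3d^2\|x\|$ for $q\in\mathcal U$ and $x\in\mathbb B$. If $|u|\ge H$, then $\|A_wA_u\|\le2^{-2b}$ for every $w$, by (2.2). Consequently $q\circ(A_wA_u)\in3d^22^{-b}\,\mathcal U$. Thus $F_u$ has norm at most $3d^22^{-b}$, which is at most $1/(4N^2)$ by (4.6).

Proposition 4.4 now provides forms $P_v$ on $Y$, and (4.6) gives
$$2\Gamma\le64N^4b\,(1+\tau/\mu)\le2^b.$$
Define $B_v(x)=P_v(\delta_x)-\frac12$. This is a polynomial of degree at most $2d\le1000\Lambda/\varepsilon$, and (3.2) holds. By (4.7), $B_v\le\Gamma4^{-b}-\frac12\le0$ on $K$, and $B_v\ge\frac12$ at distance at least $\varepsilon$ from $K$. This proves (4.1), and hence (3.1).

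Finally, if $k,l\ge400\tau n\log\frac1\varepsilon$, then $\tau\le\mu$ and $\Lambda\le2n\log\frac1\varepsilon$, which gives the last assertion. ∎

**Remark 4.6 (Quality of the Invariant Set).** Consider the set of states $x$ such that every word labels a path starting at some node $v$ with $B_v(x)\le0$. This set is invariant by (3.2), and it lies between $\bigcap_v\{B_v\le0\}$ and $\bigcup_v\{B_v\le0\}$. Taking an invariant set as $X_0$ in (4.1) shows that every nonempty invariant subset of $\mathbb B$ is within Hausdorff distance $\varepsilon$ of an invariant set certified in degree $O(\frac n\varepsilon\log\frac1\varepsilon)$.

## 5. Necessity of Memory and Preview

In this section we show that the dependence on the shorter horizon in Theorem 4.1 cannot be avoided. Consider the following linear maps of $\mathbb R^3$:
$$M_1x=(x_1,x_2,x_2),\qquad M_2x=(x_1,x_3,x_3),\qquad M_5x=x,$$
$$M_3x=\Big(x_1,\frac{x_2+x_1}2,\frac{x_3+x_1}2\Big),\qquad M_4x=\Big(x_1,\frac{x_2-x_1}2,\frac{x_3-x_1}2\Big).$$
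None of them increases $\|\cdot\|_\infty$, on $\mathbb R^3$ or on $\mathbb C^3$. For $0<\rho<1$, let $S_\rho$ be the system with modes $\rho M_\sigma$. It is stable, and every cube centered at the origin is invariant.

**Theorem 5.1 (No Analytic Template Suffices on One-Sided Graphs).** Let $\mathcal B$ be a finite-dimensional space of real-analytic functions on $\mathbb R^3$. Let $a>1$, $X_0=[-1,1]^3$ and $X_u=\{\|x\|_\infty\ge a\}$. There is $\rho_0<1$ such that $S_\rho$ has no PCBF in $\mathcal B$

1. on any complete or co-complete graph, if $\rho>\rho_0$;
2. on $\mathcal D_{k,l}$, if $\rho^\mu>\rho_0$.

**Theorem 5.2 (Degree Lower Bounds).** There are absolute constants $c,C>0$ such that the following hold for $0<\varepsilon\le1/12$.

1. For every $n$, there is an instance of dimension $n$, settling time $1$ and clearance $\varepsilon$ for which every polynomial PCBF, on any graph, has degree at least $n/(10\varepsilon)$.
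2. For every $n\ge3$ and $\tau\ge1$, there is an instance with five modes, dimension $n$, settling time $\tau$ and clearance $\varepsilon$ for which every polynomial PCBF on $\mathcal D_{k,l}$ has degree at least $(c\log(\tau/\mu)-C)/\varepsilon$. The same bound with $\mu=1$ holds on every complete or co-complete graph.

Let $D^*(n,\varepsilon,\tau;k,l)$ be the least degree that suffices on $\mathcal D_{k,l}$ for all instances of dimension $n$, clearance $\varepsilon$ and settling time $\tau$, with any number of modes.

**Corollary 5.3.** Let $n\ge3$.

1. If $\varepsilon\le1/12$ and $\max(k,l)\ge200\tau\Lambda$, then, for an absolute constant $c'>0$,
$$\frac{c'}\varepsilon\Big[n+\log\Big(1+\frac\tau\mu\Big)\Big]\le D^*(n,\varepsilon,\tau;k,l)\le\frac{1000}\varepsilon\Big[n\log\frac1\varepsilon+\log\Big(1+\frac\tau\mu\Big)\Big].$$
2. For a set $\mathcal I$ of pairs, the family $\{\mathcal D_{k,l}:(k,l)\in\mathcal I\}$, taken over all alphabets, is uniformly complete in dimension $n$ if and only if $\min(k,l)$ is unbounded on $\mathcal I$. The family of all one-sided graphs is not uniformly complete in dimension $n$.

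The proofs rest on an extremal choice of node. In a one-sided graph, this choice forces some of the barrier inequalities to be almost equalities on part of the initial set. Analyticity then carries these relations to an unsafe point.

### 5.1 Reduction and Normalization

Define
$$\Delta=\{x:\ |x_2|,|x_3|\le|x_1|\le1\},\qquad\Theta=\{(t,s,s):\ |s|\le|t|\le1\}\subset\Delta.$$
The double pyramid $\Delta$ is invariant for $S_\rho$. Call a graph *reduced* if it is complete over $\{1,2\}$ or co-complete over $\{3,4\}$.

**Lemma 5.4.** Let $\Delta\subseteq X_0$. Suppose that $S_\rho$ has a real-analytic PCBF $\{B_v\}$ on $\mathcal D_{k,l}$, or on a one-sided graph, in which case put $\mu=1$. Then there are a reduced graph on a subset of the nodes and a number $\beta>0$ such that the functions $W_v=1+B_v/\beta$ satisfy (3.2) for $S_{\rho^\mu}$ on that graph, and
$$W_v(0)=0,\qquad0\le W_v\le1\text{ on }\Delta,\qquad W_v>1\text{ on }X_u.$$

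*Proof.* Consider $\mathcal D_{k,l}$ with $l\le k$, and keep the nodes that end in $l$ copies of the letter $5$. From each of them, and for each $\sigma$, a path labeled $5^l\sigma$ leads to another such node. The matrix of this path is $\rho^\mu M_\sigma$. Replacing these paths by edges gives a complete graph on which (3.2) holds for $S_{\rho^\mu}$.

If $k<l$, keep instead the nodes that begin with $5^k$. Each of them is reached from another such node by a path labeled $\sigma5^k$, for each $\sigma$. This gives a co-complete graph.

In all cases we now have a one-sided graph. Keep the labels $1,2$ if it is complete, and the labels $3,4$ otherwise. Pass to a component given by Lemma 3.4(a), and take $\beta$ from Lemma 3.4(b). Then $-\beta\le B_v\le0$ on $\Delta$. If $\beta$ were zero, $B_v$ would vanish on an open set and hence everywhere, contradicting (3.1). Thus $\beta>0$, and the claims follow. ∎

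### 5.2 The Obstruction for One-Sided Graphs

We use the following theorem on propagation of smallness, due to Vessella [18]; see also [19].

**Theorem 5.5 ([18, 19]).** Let $0<r\le R$, and let $f$ be real-analytic on the disc of radius $2R$ centered at $0\in\mathbb R^2$, with $|\partial^\alpha f|\le M\,|\alpha|!\,r^{-|\alpha|}$ there for all $\alpha$. Let $\omega$ be a subset of positive measure of the concentric disc of radius $R$. Then, on that smaller disc,
$$|f|\le CM^{1-\vartheta}\Big(\frac1{|\omega|}\int_\omega|f|\Big)^\vartheta,$$
where $C>0$ and $\vartheta\in(0,1)$ depend only on $r/R$ and $|\omega|/R^2$.

For $a\ge1$ and $0<r\le1$, put
$$\Omega_{a,r}=[-4a,4a]^3+\{\zeta\in\mathbb C^3:\|\zeta\|_\infty<r\}.$$

**Proposition 5.6.** There are $C,\theta>0$, depending only on $a$ and $r$, with the following property. Suppose that functions $W_v$ satisfy (3.2) for $S_\rho$ on a reduced graph, and that
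$$W_v(0)=0,\qquad0\le W_v\le1\text{ on }\Theta,\qquad W_v(z)\ge1\text{ at }z=(0,a,a).$$
If every $W_v$ extends holomorphically to $\Omega_{a,r}$ with modulus at most $E$, then
$$1\le CE(1-\rho)^\theta.$$

*Proof.* Put $\delta=1-\rho$, and note that $E\ge1$. Below, $C$ denotes constants depending only on $a$ and $r$. Let $\langle f\rangle$ be the mean of $f$ over $\Theta$ with respect to area. Since $0\le W_v\le1$ on $\Theta$, for $0<\lambda\le1$ we have
$$\langle W_v(\lambda\,\cdot)\rangle\ge\frac1{|\Theta|}\int_{\lambda\Theta}W_v\ge\langle W_v\rangle-2(1-\lambda). \tag{5.1}$$

For a path from $v$ to $v'$ labeled $w$, define its *slack* by
$$g(x)=W_v(x)-W_{v'}(\rho^{|w|}M_wx).$$
By (3.2), $g\ge0$ on $\mathbb R^3$. Since $\Omega_{a,r}$ is invariant under the modes, $g$ is holomorphic there and bounded by $2E$. By Cauchy's estimates, the first and second derivatives of $g$ and of the $W_v$ are at most $CE$ on $[-4a,4a]^3$. The same estimates allow us to apply Theorem 5.5 to $f(t,s)=g(t,s,s)$, with $R=2a$ and $\omega=\{|s|\le|t|\le1\}$. We obtain
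$$0\le g\le CE\langle g\rangle^\vartheta\quad\text{on the segment }[0,z]. \tag{5.2}$$

*Case 1: the graph is complete over $\{1,2\}$.* Choose $v$ minimizing $\langle W_v\rangle$. Let $g_1$ and $g_2$ be the slacks of edges leaving $v$ with labels $1$ and $2$. Both $M_1$ and $M_2$ fix $\Theta$ pointwise. Minimality and (5.1) therefore give $\langle g_\sigma\rangle\le2\delta$, and (5.2) gives $g_\sigma\le CE\delta^\vartheta$ on $[0,z]$.

For $x\in[0,z]$, a coordinate vector $e_i$ and $0<h\le1$,
$$0\le g_\sigma(x\pm he_i)\le g_\sigma(x)\pm h\,\partial_ig_\sigma(x)+CEh^2.$$
Taking $h=\delta^{\vartheta/2}$ yields $|\partial_ig_\sigma(x)|\le CE\delta^{\vartheta/2}$.

Now $M_1x$ does not depend on $x_3$, so $\partial_3W_v=\partial_3g_1$. Likewise, $\partial_2W_v=\partial_2g_2$. Hence
$$1\le W_v(z)-W_v(0)=\int_0^a(\partial_2g_2+\partial_3g_1)(0,s,s)\,ds\le CE\delta^{\vartheta/2}.$$

*Case 2: the graph is co-complete over $\{3,4\}$.* The sets $M_3\Theta$ and $M_4\Theta$ partition $\Theta$, up to a null set, into parts of equal area. By induction on $j$, every continuous $f$ satisfies
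$$2^{-j}\sum_{w\in\{3,4\}^j}\langle f\circ M_w\rangle=\langle f\rangle. \tag{5.3}$$
Choose $v$ maximizing $\langle W_v\rangle$, and put $j=\lceil\delta^{-1/2}\rceil$. For every $w\in\{3,4\}^j$, there is a path labeled $w$ from some node $v_w$ to $v$. Let $g_w$ be its slack. Maximality, (5.3) and (5.1) give
$$2^{-j}\sum_w\langle g_w\rangle\le\langle W_v\rangle-\langle W_v(\rho^j\,\cdot)\rangle\le2j\delta\le4\delta^{1/2}.$$
Fix $w$ with $\langle g_w\rangle\le4\delta^{1/2}$. We have $M_wz=2^{-j}z$ and $2^{-j}\le\delta^{1/2}$. Using (5.2), $W_v(0)=0$ and the bound on first derivatives,
$$1\le W_{v_w}(z)=g_w(z)+W_v(\rho^j2^{-j}z)\le CE\delta^{\vartheta/2}+CE\delta^{1/2}.$$

In both cases the claim holds with $\theta=\vartheta/2$. ∎

To treat polynomials, we need a bound on $E$ in terms of the degree.

**Lemma 5.7.** If a polynomial $W$ of degree at most $D$ satisfies $|W|\le1$ on $\Delta$, then $|W(x)|\le\exp(e^2D\|x\|_\infty)$ for all $x\in\mathbb C^3$.

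*Proof.* Let $W^{(j)}$ be the homogeneous part of degree $j$. For $s_2,s_3\in[-1,1]$, apply (2.1) to $t\mapsto W(t,ts_2,ts_3)$. This gives $|W^{(j)}(1,s_2,s_3)|\le D^j/j!$.

Apply (2.1) again, in $s_2$ and then in $s_3$. The coefficient of $x_1^{j-p-q}x_2^px_3^q$ in $W^{(j)}$ has modulus at most $\frac{j^p}{p!}\frac{j^q}{q!}\frac{D^j}{j!}$. Therefore $|W^{(j)}(x)|\le(e^2D\|x\|_\infty)^j/j!$, and summing over $j$ proves the claim. ∎

### 5.3 Proofs of the Lower Bounds

**Proof of Theorem 5.1.** Add the constants to $\mathcal B$. For small $r$, every function in a basis of $\mathcal B$ extends to a bounded holomorphic function on $\Omega_{a,r}$. By analyticity, $\sup_\Delta|\cdot|$ is a norm on $\mathcal B$. Hence there is a number $E$, independent of $\rho$ and of the graph, that bounds on $\Omega_{a,r}$ every $W\in\mathcal B$ with $|W|\le1$ on $\Delta$.

If a PCBF exists, Lemma 5.4 and Proposition 5.6 give $1\le CE(1-\rho^\mu)^\theta$, with $\mu=1$ for one-sided graphs. This is false when $\rho^\mu$ is close enough to one. ∎

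**Proof of Theorem 5.2.** (1) Take $A_\sigma=0$. Let $Z\subset\mathbb B$ be a maximal set containing $0$ whose points are at mutual distance at least $\varepsilon$. Comparing volumes gives $|Z|\ge\varepsilon^{-n}$. Let $D$ be the largest integer below $n/(10\varepsilon)$. Since $\varepsilon\le1/12$,
$$\binom{n+D}n\le\big(e(1+D/n)\big)^n<(2\varepsilon)^{-n}\le|Z|-1.$$
Thus there is a nontrivial relation $\sum_{x\in Z\setminus\{0\}}c_xp(x)=0$, valid for all polynomials $p$ of degree at most $D$. We may assume that some $c_x$ is positive.

Put $X_u=\{x:c_x>0\}$ and $X_0=Z\setminus X_u$. Then $\mathcal R=X_0$, and the instance has clearance $\varepsilon$. A polynomial satisfying (3.1) makes the sum positive, so its degree exceeds $D$.

(2) It suffices to treat $n=3$: for larger $n$, pad the matrices and the points with zeros, and restrict a PCBF to $\mathbb R^3$. Take $S_\rho$ with
$$\rho=4^{-1/\tau},\qquad X_0=\Delta,\qquad X_u=\{(0,3\varepsilon,3\varepsilon)\}.$$
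Since $\|A_w\|\le\sqrt3\rho^{|w|}$, the number $\tau$ is a settling time. We have $\mathcal R=\Delta\subseteq2\mathbb B$ and $\operatorname{dist}(\Delta,X_u)\ge3\varepsilon/\sqrt2\ge2\varepsilon$, so the instance has clearance $\varepsilon$.

Given a PCBF of degree $D$, take the $W_v$ from Lemma 5.4. The functions $x\mapsto W_v(3\varepsilon x)$ satisfy the hypotheses of Proposition 5.6 for $S_{\rho^\mu}$, with $a=r=1$. By Lemma 5.7, we may take $E=\exp(15e^2\varepsilon D)$. Since $1-\rho^\mu\le2\mu/\tau$, we obtain
$$1\le C\exp(15e^2\varepsilon D)\,(2\mu/\tau)^\theta$$
with absolute constants $C$ and $\theta$. Taking logarithms finishes the proof. ∎

**Proof of Corollary 5.3.** The upper bound is Theorem 4.1. Theorem 5.2 gives $1\le n\le10\varepsilon D^*$ and $\log(1+\tau/\mu)\le1+(\varepsilon D^*+C)/c$, and these imply the lower bound. In statement 2, sufficiency is the last assertion of Theorem 4.1. The negative assertions follow by letting $\tau\to\infty$ in Theorem 5.2(2). ∎

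**Remark 5.8 (Stability Cannot Be Dropped).** For $\rho=1$, the cube in Theorem 5.1 is still invariant, but no graph carries an analytic PCBF. To see this, keep the labels $3,4$ and pass to a strongly connected path-complete component. Fix $t>0$, and minimize $B_v(t,s,s)$ over all nodes $v$ and all $|s|\le t$. By (3.2), following any path from a minimizer leads to another minimizer.

The label of such a path can end in any prescribed word, so the minimizing values of $s$ are dense in $[-t,t]$. By analyticity, $s\mapsto B_v(t,s,s)$ is constant for some $v$. Letting $t\to0$ along a sequence with the same $v$ gives $B_v(0,a,a)=B_v(0)$, contradicting (3.1).

## 6. Comparison with Other Path-Complete Graphs

Theorems 4.1 and 5.2(1) show that two-sided De Bruijn graphs are nearly optimal in the worst case. They also match any other graph on each individual instance, as long as the certificate is strict on $X_0$.

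**Proposition 6.1.** Let $S$ be stable and $X_0$ bounded. Suppose that some path-complete graph carries a PCBF of degree at most $2d$ with $\sup_{X_0}B_v<0$ for all $v$. Then $\mathcal D_{L,L}$ carries a PCBF of degree at most $2d$ for all sufficiently large $L$.

*Proof.* By Lemma 3.4, we may assume that the polynomials $B_v+\beta$ are nonnegative and vanish at $0$. They then have no linear terms, so they are bounded by a constant multiple of $g(x)=\|x\|^2+\|x\|^{2d}$. By (2.2), there is a constant $C_1$ such that the sum of $g$ along any trajectory starting at $x$ is at most $C_1g(x)$.

For $w\in\Sigma^L$, choose a path $v_0,\dots,v_L$ labeled $w$, and put
$$W_j^w=B_{v_j}+\beta+\delta\sum_{i=j}^Lg\circ A_{w_j\dots w_{i-1}}.$$
Then $W_{j+1}^w\circ A_{w_j}\le W_j^w$, and $W_j^w>\beta$ on $X_u$. Fix $\delta>0$ so small that $W_j^w\le\beta-\delta'$ on $X_0$ for some $\delta'>0$. We also have $\delta g\le W_j^w\le C_2g$. The constants $\delta$, $\delta'$ and $C_2$ do not depend on $L$, $w$ or $j$.

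Take $Q=C_2g$, and choose $H$ such that $Q\circ A_u\le\delta g$ whenever $|u|>H$. For $L\ge H$, Lemma 4.3 gives functions $W_v$ satisfying (3.2) on $\mathcal D_{L,L}$. By (4.5), they exceed $\beta$ on $X_u$, and on $X_0$ they satisfy
$$W_v\le\beta-\delta'+\frac{C_1C_2}{L+1}\sup_{X_0}g.$$
For large $L$, the functions $W_v-\beta$ therefore form a PCBF. ∎

## 7. Case Study

The two halves of $S_\rho$ show how differently memory and preview behave. Take $X_0=[-1,1]^3$ and $X_u=\{\|x\|_\infty\ge5\}$. The proof of Theorem 5.1(1) uses only modes $1,2$ for complete graphs and only modes $3,4$ for co-complete graphs, so it applies to the corresponding two-mode subsystems.

**A system that needs preview.** Keep modes $1$ and $2$. On the two-node graph $\mathcal D_{0,1}$, whose node is the next mode, put
$$B_1=x_1^2+x_2^2+(x_2-x_3)^2-6,\qquad B_2=x_1^2+x_3^2+(x_2-x_3)^2-6.$$
Both functions are nonpositive on $X_0$ and at least $\|x\|_\infty^2/2-6$ everywhere. For either successor $v'$, we have $B_{v'}(\rho M_1x)=\rho^2(x_1^2+x_2^2)-6\le B_1(x)$, and likewise for mode $2$. This is a quadratic PCBF for every $\rho<1$. Yet on complete graphs of any size, no fixed degree works for all $\rho<1$.

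**A system that needs memory.** Keep modes $3$ and $4$, and put $\chi(3)=1$ and $\chi(4)=-1$. On $\mathcal D_{k,0}$ with $k\ge1$, let $c_v=\sum_{i=1}^k\chi(\sigma_{-i})2^{-i}$ and
$$B_v=x_1^2+(x_2-c_vx_1)^2+(x_3-c_vx_1)^2-9.$$
Since $|c_v|\le1$, condition (3.1) holds. Along an edge labeled $\sigma$, the number $c_{v'}$ differs from $(c_v+\chi(\sigma))/2$ by $2^{-k-1}$. The inequality $(p+q)^2\le2p^2+2q^2$ then gives (3.2) whenever $\rho^2(1+4^{-k})\le1$. Thus quadratic functions and enough memory certify every $\rho<1$, whereas no fixed degree does so on co-complete graphs.

## 8. Conclusion and Discussion

For stable switched linear systems, a polynomial template can be chosen from the dimension and the clearance alone, and the graph absorbs all remaining dependence on the system. From dimension three on, neither complete nor co-complete graphs can do this. Among De Bruijn hierarchies, exactly those in which memory and preview grow together succeed.

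These are existence results. The graph $\mathcal D_{k,l}$ has $m^{k+l}$ nodes. In Theorem 4.1 the edge conditions hold as linear matrix inequalities between Gram matrices, but (3.1) is established pointwise, with no bound on sum-of-squares multipliers. The lower bounds concern Definition 3.1, in which every node function must separate $X_0$ from $X_u$. They do not address variants that impose this only at some nodes, or only on a minimum or maximum of the node functions.

Three questions remain open. First, the bounds in Corollary 5.3 agree up to absolute constants when $\tau/\mu\ge\varepsilon^{-n}$, and we do not know whether the factor $\log(1/\varepsilon)$ is needed in the remaining range. Second, we have characterized uniform completeness within the De Bruijn graphs, but not for arbitrary families of graphs. Third, the converse theorem uses the invariance of polynomials of bounded degree under linear maps, so an extension to nonlinear dynamics would need another idea.
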